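# Switched Affine Systems near the Minimum Dwell Time: A Trichotomy for Nondegenerate Dominant Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switched affine system with Hurwitz modes has a smallest compact attractive set for every dwell time $\tau$ above the minimum dwell time $\tau_{\min}$ of its linear part. Lyapunov-based outer estimates of this set diverge as $\tau\searrow\tau_{\min}$, and we ask whether the set itself does. When the worst case of the linear part at $\tau_{\min}>0$ is a nondegenerate dominant periodic signal, we show that exactly three behaviors are possible. The radius of the attractor is asymptotic to $C(\tau-\tau_{\min})^{-1}$, or it is asymptotic to $C(\tau-\tau_{\min})^{-1/2}$, or it stays bounded. We determine which case holds and give the constant $C$. Each case occurs on a nonempty open set of systems, in every dimension $n\ge2$ and for every number of modes $M\ge2$. We prove the hypothesis for all planar pairs with real eigenvalues that are unstable under arbitrary switching, and we give a sufficient test for planar pairs with complex eigenvalues.

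## 1 Introduction

When the modes of a switched system have different equilibria, persistent switching keeps the state from settling at a point. The relevant question is then how large the region is in which it ends up. We study this question for the switched affine system
$$\dot x(t)=A_{\sigma(t)}x(t)+b_{\sigma(t)},\tag{1}$$
where $A_1,\dots,A_M\in\mathbb R^{n\times n}$ are Hurwitz and consecutive switchings of $\sigma$ are at least $\tau$ apart.

Under arbitrary switching, the minimal invariant set of (1) was studied in [2]. Trapping regions under a dwell-time constraint appear, for example, in [3]. Della Rossa, Egidio and Jungers [1] proved that (1) is ultimately bounded as soon as $\tau$ exceeds the minimum dwell time $\tau_{\min}$ of the linearization
$$\dot x(t)=A_{\sigma(t)}x(t).\tag{2}$$
They also observed that their bounding regions explode as $\tau\searrow\tau_{\min}$, which they attribute to the approaching instability [1, Remark 3]. That observation concerns an estimate. Here we ask whether the *true* attractor explodes, and at which rate.

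We answer this when the worst case of (2) at $\tau_{\min}$ is a single periodic signal satisfying a second-order condition. The answer depends on the leading Floquet multiplier $\mu=\pm1$ of that signal, and on which of its durations are pressed against the dwell-time constraint. For typical vectors $b_i$ the picture is as follows.

- If $\mu=1$, the affine terms add up over successive periods, and the radius grows like $(\tau-\tau_{\min})^{-1}$.
- If $\mu=-1$, they cancel. However, if one duration is free, alternately lengthening and shortening it by $u$ gains a displacement of order $u$ at a relative loss of order $u^2$. The radius then grows like $(\tau-\tau_{\min})^{-1/2}$.
- If $\mu=-1$ and every duration is pressed against the constraint, the attractor stays bounded up to and including $\tau_{\min}$. Solutions nevertheless diverge exponentially for every smaller dwell time.

Theorem 1 gives the exact conditions and constants. In the last two cases, the regions of [1] overestimate the attractor by an unbounded factor whenever the equilibria differ.

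The closest earlier results concern marginal instability in discrete time. Dominant products were introduced in [4]. Protasov and Jungers [5, Theorem 1] showed that a finite two-block family whose blocks have dominant products, with simple leading eigenvalues, is either bounded or grows linearly. Our first and third cases are counterparts of this alternative. The second has no counterpart there, because it relies on durations that vary continuously. The idea that a small gain balanced against a higher-order loss yields fractional rates goes back to an example of Guglielmi and Zennaro [6]. Without dominance, growth can be very irregular [7]. Limits of attractors at a stability threshold have also been studied for affine iterated function systems [8, 9]. For dwell-time systems, extremal norms and Lyapunov exponents are treated in [10, 11], and planar dwell-time bounds in [12]. We know of no earlier result on the size of the true attractor at $\tau_{\min}$.

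Section 2 defines the attractor and the hypothesis. Section 3 proves the trichotomy and its robustness. Section 4 verifies the hypothesis for planar systems, and Section 5 lists open questions.

**Notation:** $|\cdot|$ is the Euclidean norm, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1=(1,\dots,1)^\top$. For sequences, $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell^2$ and $\ell^1$ norms. We write $f\sim g$ if $f/g\to1$. The letter $c$ denotes positive constants that depend only on the system.

## 2 Preliminaries

### 2.1 The Minimal Attractor

Let $\mathcal S_{\rm dw}(\tau)$ be the set of right-continuous piecewise constant signals whose maximal intervals of constancy have length at least $\tau$. We write $\Psi_\sigma(t,x)$ for the flow of (1), $\Phi_\sigma(t,s)$ for the transition matrix of (2), and $x_{ei}=-A_i^{-1}b_i$ for the equilibria.

The minimum dwell time $\tau_{\min}$ is the infimum of the $\tau$ for which (2) is uniformly globally asymptotically stable on $\mathcal S_{\rm dw}(\tau)$. This stability is always exponential [1, Lemma 2]. A compact set is *attractive* if the distance to it tends to zero along every solution with $\sigma\in\mathcal S_{\rm dw}(\tau)$. Define
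$$\mathcal K(\tau)=\overline{\{\Psi_\sigma(t,x_{e1})\mid t\ge0,\ \sigma\in\mathcal S_{\rm dw}(\tau)\}},\qquad R(\tau)=\sup_{x\in\mathcal K(\tau)}|x|.$$

**Lemma 1.** *For $\tau>\tau_{\min}$, the set $\mathcal K(\tau)$ is the smallest compact attractive set of (1).*

*Proof.* We have $\|\Phi_\sigma(t,s)\|\le C_\tau e^{-\kappa_\tau(t-s)}$ with $\kappa_\tau>0$. Variation of constants shows that $\mathcal K(\tau)$ is bounded. It is attractive because $\Psi_\sigma(t,x)-\Psi_\sigma(t,x_{e1})\to0$.

Given $\sigma$ and $t$, choose $T\ge t$ such that the last interval of constancy of $\sigma|_{[0,T)}$ has length at least $\tau$. Alternate copies of $\sigma|_{[0,T)}$ with longer and longer intervals of mode 1. The resulting solution accumulates at $\Psi_\sigma(t,x_{e1})$, so every compact attractive set contains this point. ∎

### 2.2 Dominant Cycles

An *arc* is a pair $(i,t)$ consisting of a mode and a duration. In a sequence of arcs, consecutive modes are distinct. A *cycle* is a sequence $w=((i_1,t_1),\dots,(i_m,t_m))$ with $i_m\ne i_1$ that is not a repetition of a shorter sequence.

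For small $u\in\mathbb R^m$, the *period* $w(u)$ has the same modes and the durations $t_j+u_j$. Let $G_u$ be the affine flow map of (1) along $w(u)$, let $\Pi(u)$ be its linear part, and let $\Pi=\Pi(0)$. Put $\Phi_j=e^{A_{i_j}t_j}\cdots e^{A_{i_1}t_1}$ and $C_j=\Phi_j^{-1}A_{i_j}\Phi_j$. Then
$$\Pi(u)=\Pi E(u),\qquad E(u)=e^{u_mC_m}\cdots e^{u_1C_1}.$$

Given norms $v_1,\dots,v_M$, the *level* of a solution at the end of an arc of mode $i$ is $v_i(x)$.

**Definition 1.** A cycle $w$ with all $t_j\ge\tau_0>0$ is *dominant at $\tau_0$* if the following conditions hold.

- **(D1)** $\Pi$ has an algebraically simple eigenvalue $\mu\in\{1,-1\}$, and its other eigenvalues lie in the open unit disc.
- **(D2)** There are norms with $v_i(e^{A_it}x)\le v_j(x)$ for all $x$, all $i\ne j$ and all $t\ge\tau_0$. Moreover, the repetition of $w$ is the only two-sided sequence of arcs with durations in $[\tau_0,\infty)$ that carries a nonzero solution of (2) with constant level.

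These norms are multiple Lyapunov norms as in [1, 10, 11], with decay rate zero. The uniqueness requirement is in the spirit of [4] and of the Mather sets of [13].

Fix vectors $\xi,p$ with $\Pi\xi=\mu\xi$, $p^\top\Pi=\mu p^\top$ and $p^\top\xi=1$, and scale the norms so that $v_{i_m}(\xi)=1$. Set
$$h_j=p^\top C_j\xi=\partial_{u_j}\log\rho(\Pi(u))\big|_{u=0},\qquad H=-\sum_j h_j .$$
By (D2) we have $h_j\le0$, with equality if $t_j>\tau_0$. We call arc $j$ *hard* if $h_j<0$ and *soft* if $h_j=0$, and we split $u=u^{\rm h}+u^{\rm s}$ accordingly.

To describe the second variation, let $D=\mu\Pi-\xi p^\top$, so that $\rho(D)<1$. Define $m\times m$ matrices $S_k=S_{-k}^\top$ by
$$(S_0)_{jl}=-p^\top C_j(I-\xi p^\top)C_l\xi\quad(j\ge l),\qquad (S_k)_{jl}=-p^\top C_jD^kC_l\xi\quad(k\ge1).$$
For a sequence $u=(u_k)$ in $\mathbb R^m$, write $(Su)_k=\sum_lS_{k-l}u_l$. If $u$ has finite support, write $\mathcal Q(u)=\sum_ku_k\cdot(Su)_k$. Let $S(z)$ be the principal submatrix of $\sum_kS_kz^k$ on the soft indices.

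**Definition 2.** A dominant cycle is *nondegenerate* if $H>0$ and $S(z)\succ0$ for all $|z|=1$. The second condition is void if no arc is soft.

By Parseval's identity, nondegeneracy gives $\mathcal Q(u^{\rm s})\ge c\|u^{\rm s}\|^2$.

## 3 The Attractor near the Minimum Dwell Time

### 3.1 Three Growth Regimes

The vectors $b_i$ enter through two quantities. The *drift* is $\beta=p^\top G_0(0)$ if $\mu=1$, and $\beta=0$ if $\mu=-1$. In both cases there is a point $\bar x$ with $G_0(\bar x)=\bar x+\beta\xi$. The *gain* $a\in\mathbb R^m$ is given by
$$a_j=\mu\,p^\top\partial_{u_j}G_u(\bar x)\big|_{u=0}\ \text{ for soft } j,\qquad a_j=0\ \text{ for hard } j.$$
It does not depend on the choice of $\bar x$, since $h_j=0$ on soft arcs.

Let $U$ be the cone of vectors $u\in\mathbb R^m$ with $u^{\rm h}=0$ and with $u_j\ge0$ whenever $t_j=\tau_0$. For a 2-periodic sequence $u$, put $\bar{\mathcal Q}(u)=\frac12\sum_{k=0,1}u_k\cdot(Su)_k$. This form is positive definite on soft sequences, because $S(\pm1)\succ0$. Define
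$$\Gamma=\max_u\frac{\big(a\cdot(u_0+\mu u_1)/2\big)^2}{\bar{\mathcal Q}(u)},\qquad \Lambda=\sup\{|\Phi_\sigma(t,0)\xi|\mid t\ge0,\ \sigma\in\mathcal S_{\rm dw}(\tau_0)\}.$$
The maximum is over nonzero 2-periodic sequences in $U$, and $\Gamma=0$ if there are none. Thus $\Gamma>0$ if and only if $a\ne0$. If all soft arcs are longer than $\tau_0$, then $\Gamma=a^\top S(\mu)^{-1}a$, with $a$ restricted to the soft indices. The constant $\Lambda$ is finite by (D2).

**Theorem 1.** *Suppose that (2) has a nondegenerate dominant cycle at $\tau_0$. Then $\tau_{\min}=\tau_0$, and (1) has exponentially diverging solutions for every $\tau<\tau_0$. As $\varepsilon=\tau-\tau_{\min}\searrow0$, the following hold.*

1. *If $\beta\neq0$, then $R(\tau)\sim\Lambda\dfrac{|\beta|}{H\varepsilon}$.*
2. *If $\beta=0$ and $a\ne0$, then $R(\tau)\sim\Lambda\sqrt{\dfrac{\Gamma}{2H\varepsilon}}$.*
3. *If $\beta=0$ and $a=0$, then $\mathcal K(\tau_{\min})$ is compact and $\mathcal K(\tau)\to\mathcal K(\tau_{\min})$ in the Hausdorff metric. All solutions of (1) on $\mathcal S_{\rm dw}(\tau_{\min})$ are bounded.*

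The proof uses three lemmas, all stated under the hypothesis of the theorem. The first shows that a large solution can keep its size only by following the cycle.

**Lemma 2.** *For every small $\eta>0$ there are $\delta_0\in(0,\eta]$ and $L\in\mathbb N$ with the following properties. Let $0<\delta\le\delta_0$. Consider a system $(A_i',b_i')$ with $\|A_i'-A_i\|\le\delta$ and $|b_i'|\le\delta$, a finite sequence of arcs with durations at least $\tau_0-\delta$, and a solution along it with all levels in $[1-\delta,1]$.*

*(a) After removing at most $L$ arcs at each end, the sequence consists of periods $w(u_k)$ with $|u_k|\le\eta$. Each of them starts and ends within $\eta$ of $\pm\xi$.*

*(b) Fix $\delta$ and take a sequence of such data with $A_i'\to A_i$, $b_i'\to0$, and durations at least $\tau_0-o(1)$. Suppose that the first level tends to $1-\delta$, the last level tends to $1$, and the largest increase of level over one arc tends to $0$. Then there are $N\to\infty$ consecutive periods as in (a) that start at $\pm(1-\delta)\xi+o(1)$ and end at $\pm\xi+o(1)$.*

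*Proof.* (a) A long arc would bring the state close to an equilibrium of size $O(\delta)$. The durations after the first are therefore uniformly bounded.

Consider windows of $3m$ arcs that are far from both ends. We claim that, for small $\delta_0$, each such window matches a window of the repetition of $w$ carrying the solution through $\xi$ or $-\xi$. Here matching means equal modes, and durations and states that agree up to $\eta$.

Otherwise, let $\delta\to0$ while the distance to the ends tends to infinity. A diagonal argument gives a two-sided solution of (2) with constant level 1 that is not of this form. By (D2), its signal is the repetition of $w$. By (D1) and boundedness in the past, it passes through $\pm\xi$. This is a contradiction.

The cyclic shifts of $w$ are distinct. For small $\eta$, each window thus has a unique phase, and overlapping windows agree. This proves (a).

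(b) Let $\theta\to0$ bound the increase over one arc. There are at least $\delta/(2\theta)$ arcs. The levels are $1-\delta+o(1)$ on the first $\lfloor\theta^{-1/2}\rfloor$ arcs and $1-o(1)$ on the last $\lfloor\theta^{-1/2}\rfloor$ arcs. Apply (a) to these two pieces, after rescaling, with tolerances tending to zero. By uniqueness of the phase, the periods found there are among those of the whole sequence. ∎

Near the cycle we use the coordinates $x=\bar x+r(\xi+y)$, where $p^\top y=0$.

**Lemma 3.** *Let $\eta$ be small and let $x_{k+1}=G_{u_k}(x_k)$ for $0\le k<N$. Suppose that $u_k^{\rm h}\ge0$ and $|u_k|,|y_k|,1/|r_k|\le\eta$ for all $k$. Then $\operatorname{sgn}r_k=\mu^k\operatorname{sgn}r_0$, and*
$$\log\Big|\frac{r_N}{r_0}\Big|\le(1-c\eta)\Big(\sum_kh\cdot u_k-\tfrac12\mathcal Q(u^{\rm s})\Big)+\sum_k\frac{a\cdot u_k}{r_k}+(1+c\eta)\sum_k\frac{|\beta|}{|r_k|}+\frac{c|y_0|^2}{\eta}.\tag{3}$$

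*Proof.* Put $C(u)=\sum_ju_jC_j$ and $g(u)=G_u(\bar x)-G_0(\bar x)=O(|u|)$. One period acts by
$$x^+-\bar x=r\,\Pi E(u)(\xi+y)+\beta\xi+g(u).$$
Projecting onto $\xi$ gives
$$\mu r^+/r=X+\big(\beta+\mu p^\top g(u)\big)/r,\qquad X=p^\top E(u)(\xi+y)=1+O(|u|).$$
In particular $\mu r^+/r=1+O(\eta)$, which proves the statement about signs. Projecting onto $\ker p^\top$ and expanding $X$, we get
$$y^+=D\big(y+C(u)\xi\big)+O\big(\eta(|u|+|y|)\big),\tag{4}$$
$$\log X=h\cdot u-\tfrac12u^\top S_0u+p^\top C(u)y+O\big(|u|^2(|u|+|y|)\big).\tag{5}$$
The inequality $\log(X+W)\le\log X+W/X$ gives
$$\log|r^+/r|\le\log X+\frac{\beta+a\cdot u}{r}+c\eta\big(|u|^2+|u^{\rm h}|+|\beta/r|\big).\tag{6}$$

Since $\rho(D)<1$, relation (4) and Young's convolution inequality give $\|y\|\le c(|y_0|+\|u\|)$. They also give
$$y_k=D^ky_0+\sum_{l<k}D^{k-l}C(u_l)\xi+z_k,\qquad\|z\|\le c\eta(|y_0|+\|u\|).$$
Substitute this in (5) and sum over $k$. Using $|y_0|\,\|u\|\le\eta\|u\|^2+|y_0|^2/\eta$, we obtain
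$$\sum_k\log X_k\le\sum_kh\cdot u_k-\tfrac12\mathcal Q(u)+c\eta\|u\|^2+c|y_0|^2/\eta.$$

It remains to absorb the errors. We have $|\mathcal Q(u)-\mathcal Q(u^{\rm s})|\le c\eta\|u^{\rm h}\|_1$ and $\|u^{\rm h}\|^2\le\eta\|u^{\rm h}\|_1$. We also have $\|u^{\rm h}\|_1\le-c\sum_kh\cdot u_k$ and $\|u^{\rm s}\|^2\le c\mathcal Q(u^{\rm s})$. Together with (6), these bounds give (3). ∎

The last lemma shows that, to leading order, no modulation of the soft arcs does better than a 2-periodic one.

**Lemma 4.** *If $u_0,\dots,u_{N-1}\in U$, then $\big|\sum_k\mu^ka\cdot u_k\big|\le(\sqrt{\Gamma N}+c)\sqrt{\mathcal Q(u)}$.*

*Proof.* Fix $\varsigma=\pm1$. Let $\bar u$ minimize $\frac12\bar{\mathcal Q}(u)-\varsigma\,a\cdot(u_0+\mu u_1)/2$ over 2-periodic sequences in $U$. Optimality means that
$$\varsigma\mu^ka\cdot u'\le(S\bar u)_k\cdot u'\quad\text{for all }u'\in U,$$
with equality for $u'=\bar u_k$. The equality and the definition of $\Gamma$ give $\bar{\mathcal Q}(\bar u)\le\Gamma$.

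Let $\bar u^N$ be the truncation of $\bar u$ to $[0,N)$. The matrices $S_k$ decay exponentially. Hence $S\bar u-S\bar u^N$ has $\ell^1$ norm at most $c$ on $[0,N)$, and $\mathcal Q(\bar u^N)\le\Gamma N+c$. The Cauchy–Schwarz inequality for $\mathcal Q$ now gives
$$\varsigma\sum_k\mu^ka\cdot u_k\le\sum_k(S\bar u^N)_k\cdot u_k+c\|u\|\le(\sqrt{\Gamma N}+c)\sqrt{\mathcal Q(u)}.\qquad∎$$

*Proof of Theorem 1.*

*The threshold.* For small $s>0$ we have $\rho(\Pi(-s\mathbf 1))=1+Hs+O(s^2)>1$. This gives exponentially diverging solutions for every $\tau<\tau_0$.

For $\tau>\tau_0$, use Lemma 2(a) with $\eta<\tau-\tau_0$. A hard arc has duration $\tau_0$, so no period $w(u)$ with $|u|\le\eta$ is admissible. The level of any solution of (2) therefore drops by a factor $1-\delta$ over a fixed number of arcs. In addition, an arc of duration $t$ multiplies the level by at most $\min\{1,ce^{-\alpha t}\}$, for some $\alpha>0$. Hence (2) is uniformly exponentially stable, and $\tau_{\min}=\tau_0$.

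*Upper bound on the levels.* Let $\ell=\ell(\tau)$ be the supremum of the levels of solutions starting at $x_{e1}$. Suppose that $\ell\to\infty$ along some sequence $\varepsilon\to0$. One arc raises the level by at most $c$, because
$$v_i\big(x_{ei}+e^{A_it}(x-x_{ei})\big)\le v_j(x)+v_i(x_{ei})+v_j(x_{ei}).\tag{7}$$

Fix a small $\eta$ and a corresponding $\delta$. Take a solution that reaches a level at least $\ell-1$. Consider the longest stretch ending at that instant on which all levels are at least $(1-\delta)\ell$. By (7), Lemma 2(b) applies to $x/\ell$ on this stretch. It gives $N\to\infty$ periods with
$$|u_k|,|y_k|=O(\eta),\qquad|r_k|=\ell(1+O(\eta)),\qquad y_0\to0,\qquad|r_N/r_0|\to(1-\delta)^{-1}>1.$$
The dwell-time constraint gives $h\cdot u_k\le-H\varepsilon$ and $u_k^{\rm s}\in U$.

By Lemma 4, for large $N$,
$$\sum_k\frac{a\cdot u_k}{r_k}\le(1+c\eta)\frac{\sqrt{\Gamma N\mathcal Q(u^{\rm s})}}{\ell}.$$
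Indeed, both sides vanish if $a=0$, and otherwise the errors are absorbed because $\Gamma>0$.

Insert this in (3) and maximize over the value of $\mathcal Q(u^{\rm s})$. The left side of (3) has a positive limit and $y_0\to0$. After dividing by $N$, we obtain eventually
$$H\varepsilon\le(1+c\eta)\Big(\frac{|\beta|}{\ell}+\frac{\Gamma}{2\ell^2}\Big).\tag{8}$$
Since $\eta$ is arbitrary, $\limsup\varepsilon\ell\le|\beta|/H$ in case 1, and $\limsup\varepsilon\ell^2\le\Gamma/(2H)$ in case 2.

*The bounded case.* In case 3, inequality (8) is impossible. So $\ell$ stays bounded, and so does $R(\tau)\le c(\ell+1)$. The sets $\mathcal K(\tau)$ increase as $\tau$ decreases. Their union is dense in $\mathcal K(\tau_0)$, as one sees by dilating time by the factor $\tau/\tau_0$. This gives compactness and Hausdorff convergence. Since $\Phi_\sigma(t,0)$ is bounded on $\mathcal S_{\rm dw}(\tau_0)$, all solutions are bounded.

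*From levels to the radius.* We claim that $R\le(\Lambda+o(1))\ell$ whenever $\ell\to\infty$. Take points $x$ on solutions from $x_{e1}$, with $|x|/\ell$ bounded away from zero. By (7), the number of switchings preceding $x$ tends to infinity.

Pass to a subsequence along which the $k$-th last level before $x$, divided by $\ell$, converges for every $k$. By (7), the limits are nondecreasing in $k$, and they tend to some $\lambda\in(0,1]$. Given $\eta$, Lemma 2(a) therefore gives a switching state $\pm\lambda\ell(\xi+O(\eta))$ at a bounded number of arcs before $x$. The affine terms contribute a bounded amount over these arcs. Hence $\limsup|x|/\ell\le\Lambda+c\eta$, and the claim follows.

*Lower bounds.* For $\tau>\tau_0$, the solution from $x_{e1}$ under an admissible periodic signal converges to a periodic solution. Let $x_\varepsilon$ be the state of the latter at the start of the signal's period. Then every admissible continuation of $x_\varepsilon$ lies in $\mathcal K(\tau)$.

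Suppose that $x_\varepsilon=r_\varepsilon(\xi+o(1))$ with $|r_\varepsilon|\to\infty$. Continuing with the time dilation of a signal that nearly attains $\Lambda$ gives $R(\tau)\ge(\Lambda-o(1))|r_\varepsilon|$. It remains to choose the periodic signal.

In case 1, repeat $w(\varepsilon\mathbf 1)$. The leading eigenvalue is $1-H\varepsilon+O(\varepsilon^2)$, so
$$x_\varepsilon-\bar x=(I-\Pi(\varepsilon\mathbf 1))^{-1}\big(\beta\xi+O(\varepsilon)\big)=\frac{\beta}{H\varepsilon}\big(\xi+o(1)\big).$$

In case 2, take a maximizer $u$ in the definition of $\Gamma$, scaled so that $\bar{\mathcal Q}(u)=2H$. Alternate the admissible periods $w(\tilde u_0)$ and $w(\tilde u_1)$, where $\tilde u_k=\sqrt\varepsilon\,u_k+\varepsilon\mathbf 1$.

Apply (4) and (5) to the linear system along the leading eigenvector of $\Pi(\tilde u_1)\Pi(\tilde u_0)$. There $y_k$ is 2-periodic and of order $\sqrt\varepsilon$. The logarithm of the leading eigenvalue is thus
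$$-2H\varepsilon-\varepsilon\bar{\mathcal Q}(u)+O(\varepsilon^{3/2})=-4H\varepsilon+O(\varepsilon^{3/2}).$$
The two periods displace $\bar x$ by $\Pi(\tilde u_1)g(\tilde u_0)+g(\tilde u_1)=O(\sqrt\varepsilon)$. The product of this vector with $p^\top$ is
$$\sqrt\varepsilon\,a\cdot(u_0+\mu u_1)+O(\varepsilon)=\pm2\sqrt{2H\Gamma\varepsilon}+O(\varepsilon).$$
Dividing by $4H\varepsilon$ gives $x_\varepsilon=\pm\sqrt{\Gamma/(2H\varepsilon)}\,(\xi+o(1))$. In both cases the lower bound matches the upper bound. ∎

**Remark 1** (Comparison with the bounding regions of [1]). The sets $\mathcal X_i$ of [1, Lemma 5] are built from centers $c_i$ and a decay rate $\kappa$ of (2). By the formula for their radius, $\mathcal X_j$ contains the points
$$c_j\pm\frac{c_i-c_j}{e^{\kappa\tau}-1},\qquad c_j\pm\frac{A_jc_j+b_j}{\kappa}.$$
If the equilibria are not all equal, these numerators cannot all be small. The signal $w(\varepsilon\mathbf 1)$ forces $\kappa=O(\varepsilon)$. So the bounding region has diameter at least $c/\varepsilon$, for every choice of norms and centers. It can have the correct order only in case 1. △

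**Remark 2** (Some hypothesis is needed). If $x$ solves (1), then $(x,xx^\top)$ solves a block-triangular switched affine system with the same $\tau_{\min}$. In case 1, its attractor has radius of order $\varepsilon^{-2}$. △

### 3.2 Robustness

**Proposition 1.** *Suppose that (2) has a nondegenerate dominant cycle whose soft arcs are all longer than $\tau_0$. Then so does every nearby tuple $(A_i')$. The new cycle has the same modes, multiplier and soft indices, and its durations depend continuously on the tuple.*

*Proof.* Give all hard arcs a common unknown duration $\tau_0'$, and treat the soft durations as further unknowns. Require that $\log\rho(\Pi)$ and its derivatives in the soft durations vanish. By (4) and (5), the Jacobian is block triangular with diagonal blocks $-H$ and $-S(1)$.

The implicit function theorem gives a cycle $w'$ that satisfies (D1) and the inequalities of Definition 2. The proof of Lemma 3 used (D2) only through the signs of the $h_j$. So (3) holds for the perturbed linear systems, with $\beta=0$, $a=0$ and uniform constants.

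Let $\Theta\ge1$ be the supremum of the ratios of a later level to an earlier one, over solutions of the perturbed linear system with dwell time $\tau_0'$. Levels are still measured by the norms $v_i$. We claim that $\Theta\to1$ as $A_i'\to A_i$.

One arc multiplies the level by at most $1+o(1)$. If the claim failed, rescaled solutions would cross a fixed small band $[1-\delta,1]$ as in Lemma 2(b). Then (3) would give $-\log(1-\delta)\le0$, which is false.

Define $v_j'(x)$ as the supremum of $v_j(x)$ and of all levels reachable from $x$ with a first mode different from $j$. These are norms, they satisfy the inequality in (D2), and $v_j\le v_j'\le\Theta v_j$.

Finally, take a two-sided solution with constant $v'$-level. By Lemma 2(a), it consists of periods $w'(u_k)$ with $u_k$ and $y_k$ small. Applying (3) on $[-N,N]$ shows that $u$ is square summable. By (4), so is $y$. Thus $y_k\to0$ as $|k|\to\infty$, and $|r_N/r_{-N}|\to1$ because the level is constant. A second application of (3) gives $u\equiv0$, which proves (D2). ∎

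## 4 Planar Systems with Two Modes

Let $n=M=2$. Write $A_i=-\alpha_iI+B_i$ with $B_i$ traceless. Then $B_i^2=d_iI$ and $e^{B_it}=\mathsf c_i(t)I+\mathsf s_i(t)B_i$, where $\mathsf c_i^2-d_i\mathsf s_i^2=1$. Define
$$\chi=\tfrac12\operatorname{tr}(B_1B_2),\qquad\Delta=\chi^2-d_1d_2,\qquad f(s,t)=\mathsf c_1(s)\mathsf c_2(t)+\chi\,\mathsf s_1(s)\mathsf s_2(t).$$
With $F=\operatorname{arccosh}\max\{1,|f|\}$, we have
$$\varrho(s,t):=\rho(e^{A_2t}e^{A_1s})=\exp\big(F(s,t)-\alpha_1s-\alpha_2t\big).$$
Where $|f|>1$, direct differentiation gives
$$(\partial_sF)^2=d_1+\frac{\Delta\,\mathsf s_2^2}{f^2-1},\qquad\partial_t^2F=-\frac{\Delta\,|f|\,\mathsf s_1^2}{(f^2-1)^{3/2}}.\tag{9}$$
The commutator $J=[B_1,B_2]$ anticommutes with both $B_i$, and $J^2=4\Delta I$. In particular, the pair is irreducible if $\Delta\ne0$.

We establish dominance by relaxing the dwell-time constraint and then locating the switching directions, as in the worst-trajectory method [14]. Assume $\Delta\ne0$. For $s_0\ge0$, let
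$$\mathcal B(s_0)=\{e^{A_1s}\mid s\ge s_0\}\cup\{e^{A_2t}\mid t\ge0\}\cup\{0\}.$$
This set is compact and irreducible, and its joint spectral radius $\hat\rho$ is at least 1. By Barabanov's theorem [15], there is a norm $v$ with $\max_{X\in\mathcal B(s_0)}v(Xx)=\hat\rho\,v(x)$ for all $x$.

Consider a two-sided sequence of arcs with positive durations, those of mode 1 being at least $s_0$. We call it *extremal* if it carries a solution of (2) whose switching states satisfy $v(x_k)=\hat\rho^{\,k}$.

**Lemma 5.** *Let $\Delta\ne0$.*

*(a) At most two rank-one projectors $P$ have prescribed values of $\operatorname{tr}(A_1P)$ and $\operatorname{tr}(A_2P)$.*

*(b) If $\hat\rho>1$, extremal sequences exist.*

*(c) Every extremal sequence has an adjoint solution $q$ with $q^\top x\equiv1$, such that $q_l^\top Xx_k\le1$ for all products $X$ of $l-k$ elements of $\mathcal B(s_0)$. The projector $P=xq^\top$ satisfies $\operatorname{tr}(A_iP)=0$ along every arc of mode $i$, except possibly arcs of mode 1 with duration $s_0$.*

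*Proof.* (a) Write $2P-I=\theta_1B_1+\theta_2B_2+\theta_3J$. The two traces determine $\theta_1$ and $\theta_2$. Then $(2P-I)^2=I$ determines $\theta_3^2$.

(b) The property of $v$ and compactness give a two-sided sequence in $\mathcal B(s_0)$ with $v(x_k)=\hat\rho^{\,k}$. It does not contain $I$. Two consecutive factors of the same mode would merge into one element of norm $\hat\rho^2>\hat\rho$, so the modes alternate.

(c) Take a supporting functional of $v$ at $x_K$, pull it back, and let $K\to\infty$ along a subsequence. The limit satisfies $q_k^\top x_k=1$ and $|q_k^\top x|\le v(x)/v(x_k)$ for all $x$. This gives the inequality. Differentiating it in a duration gives the last assertion. ∎

For two-arc cycles, the remaining conditions of Theorem 1 are explicit. Put $\zeta=x_{e1}-x_{e2}$.

**Lemma 6.** *Every dominant cycle $((1,t_1),(2,t_2))$ with $H>0$ is nondegenerate. If arc $j$ is soft, then, with $\nu=\det\Pi\in(0,1)$,*
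$$S(z)=\det A_j\,\frac{1-\nu^2}{|1-\nu z|^2}.$$
*If $\mu=1$, then $\beta$ is a nonzero linear form in $\zeta$. If $\mu=-1$ and arc $j$ is soft, then $a_j$ is a nonzero linear form in $\zeta$.*

*Proof.* At most one arc is soft. For that arc, $C_j\xi$ lies in $\ker p^\top$, on which $D$ acts as multiplication by $\nu$. The Cayley–Hamilton theorem gives $p^\top C_j^2\xi=-\det A_j$. Thus $(S_k)_{jj}=\nu^{|k|}\det A_j$, which gives the formula.

Place the origin at $x_{e1}$. Then $G_0(x)=\Pi x+(e^{A_2t_2}-I)\zeta$. For $\mu=1$ this gives $\beta=p^\top(e^{A_2t_2}-I)\zeta$. For $\mu=-1$ we have $a_j=\pm p^\top A_j(\bar x-x_{ej})$, where
$$\bar x-x_{e1}=(I-\Pi)^{-1}(e^{A_2t_2}-I)\zeta,\qquad\bar x-x_{e2}=(I-\Pi)^{-1}e^{A_2t_2}(I-e^{A_1t_1})\zeta.$$
All the matrix factors in these formulas are invertible. ∎

### 4.1 Real Eigenvalues

**Theorem 2.** *Let $A_1,A_2\in\mathbb R^{2\times2}$ be Hurwitz with real eigenvalues. Suppose that (2) has an unbounded solution under arbitrary switching. Then*
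$$\tau_{\min}=\max\{\min(s,t)\mid s,t\ge0,\ \varrho(s,t)\ge1\}>0.\tag{10}$$
*The maximizer $(t_1,t_2)$ defines a nondegenerate dominant cycle with $\mu=\operatorname{sgn}\chi$.*

*If $\chi<0$ and both partial derivatives of $\varrho$ at $(t_1,t_2)$ are nonzero, then $R(\tau)$ stays bounded for all $b_1,b_2$. In the remaining cases, $R(\tau)$ stays bounded exactly when $\zeta$ lies on a certain line. Off that line, $R(\tau)\sim C(\tau-\tau_{\min})^{-\gamma}$ with $C>0$, where $\gamma=1$ if $\chi>0$ and $\gamma=\frac12$ if $\chi<0$.*

We first treat the problem with no constraint on the durations.

**Lemma 7.** *Let $A_1,A_2$ be Hurwitz with real eigenvalues and $\Delta\ne0$. Suppose that $\mathcal B(0)$ has $\hat\rho>1$. Then $\varrho$ has exactly one stationary point $(s,t)$ with $s,t>0$ and $|f|>1$. At that point $\varrho=\hat\rho^2$, and every extremal sequence is the repetition of $((1,s),(2,t))$.*

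*Proof.* Each mode acts on projectors by conjugation. Since $\mathsf s_i(t)\ne0$ for $t>0$, a projector that commutes with $e^{A_it}$ commutes with $A_i$. So every nonconstant orbit of projectors is injective.

Take an extremal sequence. By Lemma 5, at all switching instants the projector satisfies $\operatorname{tr}(A_1P)=\operatorname{tr}(A_2P)=0$, and so it takes at most two values. It changes along every arc, since otherwise $e^{A_it}$ would have an eigenvalue of modulus $\hat\rho>1$.

Thus mode 1 always takes one value $P$ to the other value $P'$, and mode 2 takes $P'$ back to $P$. Injectivity fixes the durations $s$ and $t$. Hence $\varrho(s,t)=\hat\rho^2$, which is the maximum of $\varrho$.

Now take any stationary point as in the statement. The leading spectral projectors at its two switching instants satisfy the same two trace equations. They are distinct by irreducibility, so they are $P$ and $P'$. By injectivity, mode 1 cannot take $P'$ to $P$. The point is therefore $(s,t)$. ∎

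*Proof of Theorem 2.* If $\Delta=0$, then $\det[A_1,A_2]=0$. The matrices would then be simultaneously triangularizable over $\mathbb C$, hence stable under arbitrary switching. So $\Delta\ne0$. The unbounded solution forces $\hat\rho>1$ for $\mathcal B(0)$.

By Lemma 7, the maximum in (10) is a positive number $\tau_0$. At a maximizer $(t_1,t_2)$ we have $\varrho=1$ and $|f|>1$, while $\varrho\le1$ on $[\tau_0,\infty)^2$. Since $0<\det\Pi<1$, condition (D1) holds with $\mu=\operatorname{sgn}f$.

The partial derivatives $h_i$ of $\log\varrho$ at this point satisfy $h_i\le0$ and $h_i(t_i-\tau_0)=0$. They do not both vanish, because $\varrho>1$ at the stationary point of Lemma 7. So $H>0$.

*The matrices $\tilde A_i=A_i-h_iI$ are Hurwitz.* Let $\lambda_i=\sqrt{d_i}<\alpha_i$. At $(t_1,t_2)$,
$$|f|=\cosh(\alpha_1t_1+\alpha_2t_2)>\cosh(\lambda_1t_1+\lambda_2t_2)=\mathsf c_1\mathsf c_2+\lambda_1\lambda_2\mathsf s_1\mathsf s_2.$$
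Hence $\Delta>0$ and $\operatorname{sgn}f=\operatorname{sgn}\chi$. It follows that $|f|=\mathsf c_1\big(|\chi|\mathsf s_2\,\mathsf s_1/\mathsf c_1\pm\mathsf c_2\big)$ has positive derivative in $s$. By (9), $\partial_sF>\lambda_1$. Thus $h_1$ exceeds $\lambda_1-\alpha_1$, the largest eigenvalue of $A_1$. The same argument applies to $A_2$.

*Dominance.* For the pair $(\tilde A_1,\tilde A_2)$, the function $\varrho$ becomes $\varrho\,e^{-h_1s-h_2t}$. This function is stationary at $(t_1,t_2)$, with value $e^{H\tau_0}>1$. Let $\hat\rho$ and $v$ now refer to the set $\mathcal B(0)$ of this pair. Lemma 7 gives $\hat\rho^2=e^{H\tau_0}$.

For $t\ge\tau_0$ we have
$$v(e^{A_it}x)=e^{h_it}\,v(e^{\tilde A_it}x)\le\hat\rho\,e^{h_i\tau_0}v(x).$$
The two factors $\hat\rho\,e^{h_i\tau_0}$ have product 1. So the norms $v_1=v/(\hat\rho\,e^{h_1\tau_0})$ and $v_2=v$ satisfy the inequality in (D2).

A sequence with constant level forces equality above on every arc. It is therefore extremal for $(\tilde A_1,\tilde A_2)$, and by Lemma 7 it is the repetition of $((1,t_1),(2,t_2))$. This proves (D2). Lemma 6 and Theorem 1 give the remaining assertions. ∎

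**Example 1.** Consider
$$A_1=\begin{bmatrix}-\alpha_1&k\\0&-\alpha_1\end{bmatrix},\qquad A_2=\begin{bmatrix}-\alpha_2&0\\\pm k&-\alpha_2\end{bmatrix}.$$
Where $|f|>1$, we have $F=2\operatorname{arcsinh}(k\sqrt{st}/2)$ for the plus sign and $F=2\operatorname{arccosh}(k\sqrt{st}/2)$ for the minus sign. In both cases this region is convex and $F$ is concave on it.

In each row of the table, $\varrho(t_1,t_2)=1$ and the gradient of $\log\varrho$ is $(h_1,h_2)$. So $\varrho>1$ at nearby points and Theorem 2 applies. Concavity shows that $(t_1,t_2)$ is the maximizer in (10), with $\tau_{\min}=1$.

| sign | $k$ | $(\alpha_1,\alpha_2)$ | $(t_1,t_2)$ | $(h_1,h_2)$ | order of $R(\tau)$ |
|---|---|---|---|---|---|
| $+$ | $2\sinh2$ | $(2,2)$ | $(1,1)$ | $(\tanh2-2)(1,1)$ | $(\tau-1)^{-1}$ |
| $-$ | $\sqrt2\cosh2$ | $(4-\coth2,\ \frac12\coth2)$ | $(1,2)$ | $(2\coth2-4,\ 0)$ | $(\tau-1)^{-1/2}$ |
| $-$ | $2\cosh2$ | $(2,2)$ | $(1,1)$ | $(\coth2-2)(1,1)$ | bounded |

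The first two orders hold for $\zeta$ off a line. The third holds for all $\zeta$.

**Corollary 1.** *For all $n\ge2$ and $M\ge2$, each case of Theorem 1 holds on a nonempty open set of systems $(A_i,b_i)_{i\le M}$.*

*Proof.* Start from a row of Example 1, with $\zeta$ off the exceptional line. Add coordinates $z\in\mathbb R^{n-2}$ with $\dot z=-z$ in both modes. Add further modes with matrix $-KI$, where $K$ is large.

Use the norms $v_i(x)+|z|$ for the old modes and $\max\{v_1(x),v_2(x)\}+|z|$ for the new ones. The level decreases strictly along a new mode, and also whenever $z\neq0$. So the cycle remains dominant, and $h$, $S$, $\beta$ and $a$ are unchanged.

Now apply Proposition 1. The conditions $\beta\ne0$ in the first row and $a\ne0$ in the second are open. In the third row, $\mu=-1$ and the absence of soft arcs both persist. ∎

### 4.2 Complex Eigenvalues

For oscillating modes, we give a sufficient condition that involves only the explicit function $\varrho$.

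**Proposition 2.** *Let $A_1,A_2\in\mathbb R^{2\times2}$ be Hurwitz with $d_i=-\omega_i^2<0$. Let $(\tau_0,t_0)$ maximize $s$ on the set $\{s,t\ge0\mid\varrho(s,t)\ge1\}$. Suppose that $t_0>\tau_0>0$ and $\partial_s\varrho(\tau_0,t_0)\neq0$. Then $((1,\tau_0),(2,t_0))$ is a nondegenerate dominant cycle at $\tau_0$. Its second arc is soft, and $\mu=\operatorname{sgn}f(\tau_0,t_0)$.*

*Proof.* Wherever $|f|>1$, we must have $\Delta>0$ and $\operatorname{sgn}f=\operatorname{sgn}(\chi\mathsf s_1\mathsf s_2)$. Let $T=\pi/\omega_2$, with $\omega_2>0$. Adding $T$ to $t$ decreases $\varrho$. The set of $t\in[0,T]$ with $|f(\tau_0,t)|>1$ is an interval, and on it $F(\tau_0,\cdot)$ is strictly concave by (9). Therefore
$$\varrho\le1\ \text{ on }[\tau_0,\infty)\times[0,\infty),\quad\text{with equality only at }(\tau_0,t_0).\tag{11}$$

Take an extremal sequence for $\mathcal B(\tau_0)$, and now use $k$ to index its arcs of mode 1. Let the $k$-th such arc have duration $s_k$ and initial state $x_k$. Let $P_k$ and $P_k'$ be the projectors at its start and end. They are distinct, because $e^{A_1s_k}$ has no eigenvalue of modulus $\hat\rho\ge1$.

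By Lemma 5(c), both projectors lie in $\mathcal O=\{P\mid\operatorname{tr}(A_2P)=0\}$. A projector in $\mathcal O$ with range $\mathbb Rx$ has kernel $\mathbb RA_2x$. So $\mathcal O$ is a single orbit of mode 2, with least period $T$.

Let $\theta_k\in(0,T)$ be the time in which mode 2 takes $P_k'$ to $P_k$. Then $e^{A_2\theta_k}e^{A_1s_k}$ has the eigenvectors $x_k$ and $A_2x_k$. Call the eigenvalues $g_k$ and $\nu_kg_k$. The matrix has positive determinant and is not scalar, so $\nu_k>0$ and $\nu_k\ne1$.

Now vary the durations of the two neighboring arcs of mode 2 in the inequality of Lemma 5(c). By the Cayley–Hamilton theorem, the Hessian of its left side is
$$-\det A_2\begin{bmatrix}1&\nu_k\\\nu_k&1\end{bmatrix}.$$
It must be negative semidefinite, so $\nu_k<1$. Thus $|f(s_k,\theta_k)|>1$ and $|g_k|=\varrho(s_k,\theta_k)\le1$.

Let $\hat P_k\in\mathcal O$ be the projector reached from $P_k'$ after time $\theta_k/2$. It is the leading spectral projector of $e^{B_2\theta_k/2}e^{B_1s_k}e^{B_2\theta_k/2}$. The matrix $B^\perp=B_1-(\chi/d_2)B_2$ anticommutes with $B_2$. So this product equals $fI+\mathsf s_1(s_k)B^\perp$ plus a multiple of $B_2$. Consequently,
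$$2\hat P_k-I=\varphi B^\perp+\psi B_2,\qquad\operatorname{sgn}\varphi=\operatorname{sgn}(f\mathsf s_1)=\operatorname{sgn}\chi.$$
Membership in $\mathcal O$ determines $\psi$, and then $(2\hat P_k-I)^2=I$ determines $|\varphi|$. Hence $\hat P_k$ does not depend on $k$.

The arc of mode 2 from $P_k'$ to $P_{k+1}$ therefore has duration $(\theta_k+\theta_{k+1})/2$ modulo $T$. It has exactly this duration, because an extra time $T$ only multiplies the state by a scalar of modulus less than 1. So the states $z_k=e^{-A_2\theta_k/2}x_k$ lie on the solution and satisfy $z_{k+1}=g_kz_k$.

Since $|g_k|\le1$, no extremal sequence grows, and Lemma 5(b) gives $\hat\rho=1$. Then $v$ is constant along the arcs of mode 2 of an extremal sequence, so $|g_k|=1$. By (11), $(s_k,\theta_k)=(\tau_0,t_0)$ for all $k$. This proves (D2) with $v_1=v_2=v$. Condition (D1) holds because $0<\det\Pi<1$, and nondegeneracy follows from Lemma 6. ∎

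**Example 2.** Consider the system of [1, Example 3], whose linear part comes from [16]:
$$A_1=\begin{bmatrix}0&1\\-10&-1\end{bmatrix},\quad A_2=\begin{bmatrix}0&1\\-0.1&-0.5\end{bmatrix},\quad b_1=\begin{bmatrix}-1\\-1\end{bmatrix},\quad b_2=\begin{bmatrix}1\\0\end{bmatrix}.$$
The values below are numerical evaluations of the closed formulas above. They are not certified enclosures, and none of our theorems depends on them.

The test of Proposition 2 is met at $(\tau_0,t_0)\approx(2.7078,\,3.043)$, where $f\approx-4.20$ and $H\approx1.93$. The value of $\tau_0$ agrees with the minimum dwell time reported in [17]. We have $\mu=-1$, and the second arc is soft. With $\xi\approx(1,\,0.0217)^\top$, we find $|a_2|\approx0.76$ and $S(-1)\approx0.0971$. Theorem 1 then gives
$$R(\tau)\sim C\,(\tau-\tau_{\min})^{-1/2},\qquad C\approx1.24\,\Lambda.$$
By Remark 1, the regions of [1, Lemma 5] for this system grow at least like the square of the true radius.

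## 5 Conclusion

For systems with a nondegenerate dominant cycle, the attractor has critical exponent $1$, $\frac12$ or $0$ at the minimum dwell time, and all three values occur on open sets of systems. In the last case, the size of the attractor gives no warning that stability is about to be lost.

We proved the hypothesis for planar pairs with real eigenvalues that are unstable under arbitrary switching, for the oscillating pairs of Proposition 2, and on open sets in all dimensions $n\ge2$. We did not show that it is generic. Cycles with nonreal leading multipliers, ties between cycles, and aperiodic worst cases remain to be treated.
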